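\documentclass[a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Et}{\mathcal{E}_T}
\newcommand{\Eg}{\mathcal{E}_G}
\newcommand{\Ri}{\mathcal{R}_i}
\newcommand{\Rt}{\mathcal{R}_t}
\newcommand{\Kd}{\mathcal{K}_d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A sharp adaptivity threshold for PINNs]{A Sharp Adaptivity Threshold for Physics Informed Neural Networks (PINNs) approximating Kolmogorov PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how adaptively the collocation points of a physics informed neural network must be chosen to overcome the curse of dimensionality. We consider $d$-dimensional Kolmogorov PDEs with unit diffusion and Lipschitz drift, whose data are smooth and well approximated by small networks. If the points are chosen in $r$ rounds, then the number of points needed for a fixed accuracy is $\exp(d\,r^{-2r}e^{\mathcal{O}(r)})$, up to polynomial factors. In particular, every sampling rule fixed in advance needs exponentially many points, whatever the architecture, loss and optimizer. The threshold for polynomial complexity lies at $(\frac12+o(1))\ln d/\ln\ln d$ rounds. The upper bound is attained by a tanh PINN of polynomial size that minimizes a weighted least-squares residual and uses no values of the solution. For this PINN we bound the approximation, generalization and total errors.
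\end{abstract}

\maketitle

\section{Introduction}

\noindent{\bf Background and context.}
Kolmogorov equations govern expectations of diffusion processes. Their dimension is the number of assets or particles in the model, which often puts them beyond the reach of grid-based methods. Under suitable hypotheses, neural networks of polynomial size approximate their solutions \cite{GHJW,JSW}, and such networks can be learned from simulated paths of the diffusion \cite{BGJ}. Physics informed neural networks \cite{RPK} promise more: they are meant to find the solution without labels or simulations, just by enforcing the equation at finitely many points.\\

\noindent{\bf PINNs and their collocation points.}
We study the Kolmogorov PDE
\begin{equation}\label{eq:pde}
\partial_t u=\mathcal{L}u:=\tfrac12\Delta u+\mu(x)\cdot\nabla u,\qquad u(x,0)=\varphi(x),\qquad x\in\R^d,\ t\in[0,1].
\end{equation}
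The interior and initial residuals of a smooth function $v$ are
\begin{equation}\label{eq:res}
\Ri[v]=\partial_t v-\mathcal{L}v,\qquad \Rt[v]=v(\cdot,0)-\varphi .
\end{equation}
A PINN is a network $u_\theta$ whose parameters minimize a \emph{training error} such as
\begin{equation}\label{eq:loss}
\Et(\theta)^2=\sum_{p=1}^P\omega_p\left(\Ri[u_\theta](y_p,\tau_p)^2+\Rt[u_\theta](y_p)^2\right),
\end{equation}
with \emph{collocation points} $(y_p,\tau_p)$ and weights $\omega_p\ge0$. The integral that this sum approximates is the squared \emph{generalization error}. Usually the points are drawn before training, for instance uniformly. There are also many adaptive rules \cite{Wu,DAS}, and experiments indicate that their advantage grows with the dimension \cite{SS}.\\

\noindent{\bf Theory for PINNs.}
Building on \cite{MM}, De Ryck and Mishra \cite{DM} organized the analysis of PINNs around three questions.
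\begin{itemize}
\item[Q1.] Is there a network with small residuals?
\item[Q2.] Does a small generalization error force a small distance to the solution?
\item[Q3.] Does a small training error force a small generalization error?
\end{itemize}
They answered these for Kolmogorov PDEs with affine coefficients on the unit cube, with uniformly sampled points. Their bounds for Q1 (for constant coefficients) and Q3 are polynomial in $d$, and they concluded that PINNs can overcome the curse of dimensionality. The answer to Q1 was later extended to semilinear equations \cite{DM2}; see also the survey \cite{DM3}.

Two difficulties remain. The constant in the answer to Q2 \cite[Theorem 3.7]{DM} contains the factor $\exp(T\|\operatorname{div}\mu\|_\infty)$, where $T$ is the final time. This is exponential in $d$ already for $\mu(x)=-x$. Moreover, the answer to Q1 uses the trace of the unknown solution as boundary data \cite[Remark 3.6]{DM}. Thus the following question is left open.
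\begin{itemize}
\item[Q4.] Can a PINN recover the solution from the PDE alone with polynomially many collocation points, and if so, how must they be chosen?
\end{itemize}
\medskip

\noindent{\bf Aims and scope of this paper.}
We answer Q4 for \eqref{eq:pde}. Let $M(d,r,\varepsilon)$ be the least number of points at which the equation must be evaluated to reach $L^2$-error $\varepsilon$, when the points are chosen in $r$ successive rounds. Our main result, Theorem \ref{thm:main}, states that
\begin{equation}\label{eq:main}
\frac1{100r}\exp\Big(d\,(c/r)^{2r}\Big)\ \le\ M(d,r,\varepsilon)\ \le\ (d/\varepsilon)^C\exp\Big(d\,(C/r)^{2r}\Big)
\end{equation}
for all $d\ge2$, $r\ge1$ and $0<\varepsilon\le\frac12$. The lower bound holds for all randomized algorithms, and the upper bound is attained by a PINN. In particular:
\begin{itemize}
\item PINNs with points chosen in advance suffer from the curse of dimensionality, although small networks with small residuals exist. No bounded number of adaptive rounds repairs this.
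\item With $r\sim a\ln d/\ln\ln d$ rounds, $\exp(d^{1-2a+o(1)})$ points are necessary and sufficient if $a<\frac12$. Polynomially many suffice if $a>\frac12$.
\item Above this threshold, Q1, Q2 and Q3 all have affirmative answers with constants polynomial in $d$ and $1/\varepsilon$. The drift may be nonlinear and no boundary data are used.
\end{itemize}
We also show that points chosen in advance fail already for constant drift, and for Dirichlet problems with affine coefficients of the form considered in \cite{DM}.

Section \ref{sec:2} fixes the setting. The lower bounds are proved in Section \ref{sec:3}. Section \ref{sec:4} treats Q1 and Q2, and Section \ref{sec:5} treats Q3 and completes the proof of \eqref{eq:main}. Related work and limitations are discussed in Section \ref{sec:6}.

\section{PINNs for Kolmogorov equations}\label{sec:2}

\subsection{Kolmogorov PDEs}
Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of linear and multilinear maps. The norm $\|f\|_{C^k(A)}$ is the largest supremum on $A$ of the absolute value of a partial derivative of order at most $k$ of a component of $f$. Errors are measured on $D=[0,2\pi]^d$, with its uniform probability measure $\nu$, in the norm
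\[
\|v\|_2^2=\int_0^1\int_D v(x,t)^2\,d\nu(x)\,dt .
\]
For a constant $K\ge1$ we assume that $\mu\in C^3(\R^d;\R^d)$ and $\varphi\in C^3(\R^d)$ satisfy
\begin{itemize}
\item[(A1)] $|\mu(0)|\le K\sqrt d$, $\|D\mu\|\le K$, $|\varphi|\le1$, and the partial derivatives of $\mu$ and $\varphi$ of orders one to three are bounded by $d^K$.
\end{itemize}
Let $W$ be a standard Brownian motion in $\R^d$ and let
\begin{equation}\label{eq:sde}
dX^x_t=\mu(X^x_t)\,dt+dW_t,\qquad X_0^x=x .
\end{equation}
We write $X_t$ when the initial point has law $\nu$ and is independent of $W$. The function $u(x,t)=\E\varphi(X^x_t)$, defined for all $t\ge0$, is the unique bounded classical solution of \eqref{eq:pde}, see \cite[Chapters 5 and 6]{Friedman}. Gr\"onwall's inequality gives
\begin{equation}\label{eq:growth}
\sup_{s\le t}|X^x_s|\le e^{2K}\Big(|x|+2K\sqrt d+\sup_{s\le t}|W_s|\Big),\qquad t\le2 .
\end{equation}
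Besides Hoeffding's inequality, we use the exponential inequality for a continuous local martingale $V$ with $V_0=0$. For $\alpha,\beta,y>0$,
\begin{equation}\label{eq:mart}
\Prob\big(\exists t:V_t\ge\alpha+\beta\langle V\rangle_t\big)\le e^{-2\alpha\beta},\qquad
\Prob\Big(\sup_{s\le t}V_s\ge y\Big)\le e^{-y^2/(2v)}\quad\text{if }\langle V\rangle_t\le v .
\end{equation}

\subsection{Neural networks}
A \emph{tanh network} is a map $\mathcal{A}_{L+1}\circ\tanh\circ\mathcal{A}_L\circ\dots\circ\tanh\circ\mathcal{A}_1$ with affine maps $\mathcal{A}_k$ and $L\ge1$ hidden layers. Its \emph{size} is the maximum of its number of neurons (inputs and outputs included) and the absolute values of its weights and biases. As in \cite[Theorem 3.3]{DM}, we require the data to be approximable by small networks:
\begin{itemize}
\item[(A2)] For every integer $\lambda\ge d$ there are tanh networks $\widehat\mu,\widehat\varphi$ of size at most $\lambda^K$ with
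\[
\|\mu-\widehat\mu\|_{C^3([-\lambda,\lambda]^d)}+\|\varphi-\widehat\varphi\|_{C^3([-\lambda,\lambda]^d)}\le1/\lambda .
\]
\end{itemize}
We denote by $\Kd(K)$ the class of pairs $(\mu,\varphi)$ that satisfy (A1) and (A2). The networks in (A2) only need to exist; no algorithm is given access to them.

\subsection{PINNs as collocation methods}
The loss \eqref{eq:loss} depends on the PDE only through the values of $\mu$ and $\varphi$ at the points $y_p$. This suggests the following definition.

\begin{definition}
A \emph{collocation method with $r$ rounds and $M$ points} works as follows. In each round it selects finitely many points, as a measurable function of a random seed and of all earlier answers. It then receives the values of the data, and of all their existing derivatives, at these points. It uses at most $M$ points in total. After round $r$ it outputs a square integrable function $v$.

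For fixed $K$, let $M(d,r,\varepsilon)$ be the least $M$ for which such a method satisfies $\Prob(\|u-v\|_2\le\varepsilon)\ge\frac23$ for every $(\mu,\varphi)\in\Kd(K)$.
\end{definition}

The computation between rounds is unrestricted, so every architecture, pointwise loss, regularizer and optimizer is covered. Uniform, Gaussian, low-discrepancy and sparse grid points give methods with \emph{one} round. So does stochastic gradient descent with fresh batches from a fixed distribution. Residual-based refinement from uniformly drawn candidate pools \cite{Wu} also has one round, because all pools can be drawn at the start; here $M$ counts the candidates.

\section{Lower bounds on the number of collocation points}\label{sec:3}

In each lower bound we draw the equation at random, independently of the seed, and hide the sign of its solution from the method.

\begin{lemma}\label{lem:sign}
Consider a finite random family of equations and a uniform random sign $\zeta$ such that, always,
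\begin{equation}\label{eq:sign}
\zeta\int u(x,t)\,d\nu(x)\ge0.9\qquad\text{for }t\in[\tfrac12,1].
\end{equation}
Suppose that, with probability at least $0.99$, the output $v$ of a method equals a random function $v'$ that is independent of $\zeta$. Then $\Prob(\|u-v\|_2>\frac12)\ge0.49$ for some equation in the family.
\end{lemma}
\begin{proof}
With probability at least $\frac12$ we have $\zeta\int_{1/2}^1\int v'\,d\nu\,dt\le0$. Hence $\zeta\int_{1/2}^1\int(u-v)\,d\nu\,dt\ge0.45$ with probability at least $0.49$. On this event the Cauchy--Schwarz inequality gives $\|u-v\|_2\ge0.45\sqrt2>\frac12$. It remains to average over the family.
\end{proof}

For $r$ rounds, we build a drift that passes a signal along $r+1$ blocks of coordinates. The drift on each block vanishes until the previous block is aligned with a hidden sign pattern. A method uncovers one pattern per round. The diffusion, on the other hand, activates all blocks by time $\frac12$, because the signal starts with strength about $\sqrt{d/r}$ and loses only a factor $e^{\mathcal{O}(k)}k!$ over $k$ blocks. Hiding information along a chain is an idea of Nemirovski \cite{Nem} from parallel optimization.

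\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ with the following property. Let $1\le r<d$ and set
\[
n=\Big\lfloor\frac d{r+1}\Big\rfloor,\qquad \gamma=\frac{\sqrt n}{5\cdot16^{r+1}(r+1)!}.
\]
For every collocation method with $r$ rounds and $1\le M\le e^{\gamma^2/8}/(100r)$ points, there is $(\mu,\varphi)\in\Kd(K_0)$ with $\Prob(\|u-v\|_2>\frac12)\ge0.49$. Both $\mu$ and $\varphi$ are smooth, $1$-Lipschitz and $2\pi$-periodic in every variable, and $\varphi$ depends only on $d$ and $r$.
\end{theorem}

\begin{proof}
The hypothesis on $M$ implies $\gamma^2\ge8\ln(100r)$, and so $\gamma\ge6$.

\textbf{Step 1: the family.}
Fix a smooth $g:\R\to\R$ with $g=0$ on $(-\infty,0]$, $0\le g'\le1$, and $g'=1$ on $[1,\infty)$. Then $(y-1)_+\le g(y)\le y_+$. Let $I_1,\dots,I_{r+1}$ be disjoint subsets of $\{1,\dots,d\}$ with $n$ elements each. Let $\zeta$ and $z_i$, $i\in I_1\cup\dots\cup I_r$, be independent uniform signs, and put $z_i=\zeta$ for $i\in I_{r+1}$. Define
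\[
F_0=\sqrt n,\qquad F_k(x)=\frac1{\sqrt n}\sum_{i\in I_k}z_i\sin x_i\quad(1\le k\le r+1),
\]
\begin{equation}\label{eq:hard}
\mu=\frac12\sum_{k=0}^{r}g(F_k-\gamma)\,\nabla F_{k+1},\qquad
\varphi(x)=\tanh\Big(\frac1{\sqrt n}\sum_{i\in I_{r+1}}\sin x_i\Big)=\zeta\tanh F_{r+1}(x).
\end{equation}
We have $|\nabla F_k|\le1$ and $0\le g(F_k-\gamma)\le\sqrt n$. Thus $|\mu_i|\le\frac12$ and $\varphi$ is $1$-Lipschitz. Moreover,
\[
2D\mu=\sum_{k=1}^r g'(F_k-\gamma)\,\nabla F_{k+1}\nabla F_k^{\top}+\sum_{k=0}^r g(F_k-\gamma)\,D^2F_{k+1}.
\]
The first sum has norm at most $1$, since the vectors $\nabla F_k$ are supported on disjoint blocks. The second sum is diagonal with entries in $[-1,1]$. Hence $\|D\mu\|\le1$.

For $i\in I_{k+1}$ we have $\mu_i=\frac12n^{-1/2}g(F_k-\gamma)z_i\cos x_i$. This shows that the partial derivatives of $\mu$ up to order three are bounded by an absolute constant, as are those of $\varphi$. It also shows that $\mu$ is computed by three coordinatewise layers with affine maps in between: sines and cosines, then $g$ and the identity, then squares, which yield the products. Lemma \ref{lem:A2} applies to $\mu$ and to $\varphi$. Therefore $(\mu,\varphi)\in\Kd(K_0)$ with $K_0$ independent of $d$ and $r$.

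\textbf{Step 2: the signal reaches the last block.}
For $1\le k\le r+1$ let $q_k=|\nabla F_k|^2=\frac1n\sum_{i\in I_k}\cos^2x_i$. We evaluate all functions along $X_t$. For $i\in I_k$,
\[
dX^i=a_kz_i\cos X^i\,dt+dW^i,\qquad a_k=\frac{g(F_{k-1}-\gamma)}{2\sqrt n}\in[0,\tfrac12].
\]
It\^o's formula gives
\begin{align}
dF_k&=\tfrac12\big(q_k\,g(F_{k-1}-\gamma)-F_k\big)\,dt+\nabla F_k\cdot dW,\label{eq:dF}\\
dq_k&=\Big(1-2q_k-\frac{2a_k}n\sum_{i\in I_k}z_i\sin X^i\cos^2X^i\Big)dt+\nabla q_k\cdot dW.\label{eq:dq}
\end{align}
The drift in \eqref{eq:dq} is at least $1-3q_k$, and $|\nabla q_k|^2\le1/n$. The martingales
\[
U_k(t)=\int_0^te^{s/2}\,\nabla F_k\cdot dW_s,\qquad V_k(t)=\int_0^te^{3s}\,\nabla q_k\cdot dW_s
\]
satisfy $\langle U_k\rangle_1\le2$ and $\langle V_k\rangle_1\le68/n$. Consider the conditions
\begin{equation}\label{eq:good}
F_k(X_0)\ge-\gamma,\qquad\inf_{[0,1]}U_k\ge-\gamma,\qquad q_k(X_0)\ge\tfrac13,\qquad\inf_{[0,1]}V_k\ge-\tfrac1{12}.
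\end{equation}
Fix the signs. By Hoeffding's inequality and \eqref{eq:mart}, these conditions fail with probabilities at most $e^{-\gamma^2/2}$, $e^{-\gamma^2/4}$, $e^{-n/18}$ and $e^{-n/20000}$. Since $n\ge10^6\gamma^2$, they hold for all $k$ outside an event of probability at most $4(r+1)e^{-\gamma^2/4}\le10^{-3}$.

Assume \eqref{eq:good} for all $k$. From \eqref{eq:dq} we get
\[
e^{3t}\big(q_k(X_t)-\tfrac13\big)\ge q_k(X_0)-\tfrac13+V_k(t)\ge-\tfrac1{12},
\]
so $q_k(X_t)\ge\frac14$ on $[0,1]$. Put $G_k(t)=e^{t/2}F_k(X_t)$. Then \eqref{eq:dF} yields
\[
G_k(t)\ge-2\gamma+\frac18\int_0^te^{s/2}g\big(F_{k-1}(X_s)-\gamma\big)\,ds\ge\frac18\int_0^tG_{k-1}(s)\,ds-\frac52\gamma ,
\]
where we used $g(y-\gamma)\ge y-2\gamma$ and $e^{1/2}\le2$. As $G_0\ge\sqrt n$ and $\frac38+\frac52\le3$, induction on $k$ gives
\[
G_k(t)\ge\sqrt n\,\frac{(t/8)^k}{k!}-3\gamma,\qquad 0\le t\le1 .
\]
For $t\ge\frac12$ the definition of $\gamma$ now shows $G_{r+1}(t)\ge2\gamma$, and hence $F_{r+1}(X_t)\ge\gamma\ge6$. Consequently, for every choice of the signs and $t\in[\frac12,1]$,
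\[
\zeta\int u(x,t)\,d\nu(x)=\E\tanh F_{r+1}(X_t)\ge0.999\tanh6-0.001\ge0.9 .
\]
This is \eqref{eq:sign}.

\textbf{Step 3: a method learns one block per round.}
For $1\le k\le r$ let
\[
\mu^{(k)}=\frac12\sum_{l=0}^{k-1}g(F_l-\gamma)\nabla F_{l+1}.
\]
This field depends only on the signs in $I_1,\dots,I_k$. Consider a simulated run of the method, with the same seed, in which round $k$ is answered using $(\mu^{(k)},\varphi)$. The points of round $k$ then depend only on the seed and on the signs in $I_1,\dots,I_{k-1}$. The output $v'$ is independent of $\zeta$.

Let $x$ be a point of round $k$ of this run, and let $k\le l\le r$. The signs in $I_l$ are independent of $x$, so Hoeffding's inequality gives $F_l(x)>\gamma/2$ with conditional probability at most $e^{-\gamma^2/8}$. Hence, with probability at least $1-Mre^{-\gamma^2/8}\ge0.99$, we have $F_l(x)\le\gamma/2$ for all such $x$ and $l$.

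On this event $\mu=\mu^{(k)}$ on the ball of radius $\gamma/2$ around each point of round $k$, because $F_l$ is $1$-Lipschitz. By induction over the rounds, the true run coincides with the simulated one. Lemma \ref{lem:sign} concludes the proof.
\end{proof}

\begin{remark}
The proof still applies if each point reveals the data on the whole unit ball around it. Thus finite differences and local weak formulations do not help. As the data \eqref{eq:hard} are periodic, the theorem also holds on the torus. It is therefore not caused by paths that leave the computational domain.
\end{remark}

For a single round, nonlinear coefficients are not needed. The equations in part (b) below have the form \cite[(2.1)]{DM}.

\begin{theorem}\label{thm:affine}
There is an absolute $c>0$ such that every method with one round and $1\le M\le e^{cd}/100$ points has error larger than $\frac12$, with probability at least $0.49$, on some member of each of the following families.
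\begin{itemize}
\item[(a)] The equations \eqref{eq:pde} with $(\mu,\varphi)\in\Kd(K_0)$ and constant $\mu\in\{-1,1\}^d$.
\item[(b)] The equations $\partial_tu=\frac{\sigma^2}2\Delta u-8(x-z)\cdot\nabla u$ on $(0,1)^d$ with zero Dirichlet data, where $\sigma^2=10^{-6}/d$ and $z\in\{\frac14,\frac34\}^d$. Here $\varphi\in C_c^\infty((0,1)^d)$ satisfies the conditions on $\varphi$ in (A1) and (A2) with $K=K_0$, and the error is measured in $L^2((0,1)^d\times[0,1])$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a smooth $b:\R\to[0,1]$ with $b=0$ on $(-\infty,1]$ and $b=1$ on $[2,\infty)$. In both parts $z$ is uniform, $\zeta$ is an independent uniform sign, and $v'$ is the output when the initial datum is replaced by $0$. The data satisfy (A2) by Lemma \ref{lem:A2}, after enlarging $K_0$. We check the hypotheses of Lemma \ref{lem:sign}.

(a) Take $\mu=z\in\{-1,1\}^d$ and $F(x)=\frac1d\sum_iz_i\tanh(x_i-\pi)$. The variables $z_i(X^i_t-\pi)$ are independent, and each has the law of $t+V_t$ for a symmetric variable $V_t$ whose law does not depend on $d$. The function $\E\tanh(t+V_t)$ is continuous and positive on $[\frac12,1]$, so it is at least $3\kappa$ for an absolute $\kappa>0$. Put $\varphi=\zeta\,b(F/\kappa)$ and take $c\le\kappa^2/2$.

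Hoeffding's inequality gives $\Prob(F(X_t)<2\kappa)\le e^{-cd}\le0.01$ for $t\in[\frac12,1]$, which proves \eqref{eq:sign}. For fixed $x$ and random $z$ it gives $\Prob(F(x)\ge\kappa)\le e^{-cd}$. So, with probability at least $0.99$, $\varphi$ vanishes near all selected points and $v=v'$.

(b) Now let $\nu$ be the Lebesgue measure on $(0,1)^d$ and put
\[
\varphi(x)=\zeta\,b\Big(2-\sum_{i=1}^d b\big(256(x_i-z_i)^2\big)\Big).
\]
This function equals $\zeta$ on $z+[-\frac1{16},\frac1{16}]^d$ and is supported in $z+[-\frac18,\frac18]^d$. The latter $2^d$ cubes are disjoint. If $c\le\ln2$, the support therefore contains no selected point with probability at least $0.99$.

We have $\int u(x,t)\,d\nu=\E[\varphi(X_t);\,X\text{ stays in }(0,1)^d\text{ up to time }t]$, where
\[
X_t=z+e^{-8t}(X_0-z+\sigma V_t),\qquad V_t=\int_0^te^{8s}dW_s .
\]
For $t\le1$ we have $\langle V^i\rangle_t\le250(e^{8t}-1)$. Hence $X^i_t\le0$ implies $-\sigma V^i_t\ge X^i_0+\langle V^i\rangle_t/1000$. By \eqref{eq:mart}, this happens for some $t\le1$ with probability at most $\int_0^1e^{-y/(500\sigma^2)}dy\le500\sigma^2$. By symmetry, the probability of reaching any of the $2d$ faces is at most $10^{-3}$.

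For $t\ge\frac12$ we have $e^{-8t}\le\frac1{32}$, and $\sigma e^{-8t}V^i_t$ has variance at most $\sigma^2/16$. Chebyshev's inequality gives $\Prob(\max_i|X^i_t-z_i|>\frac1{16})\le64d\sigma^2<10^{-3}$. As $\zeta\varphi\ge0$, \eqref{eq:sign} follows.
\end{proof}

\section{Bounds on the approximation error for PINNs}\label{sec:4}

From now on $(\mu,\varphi)\in\Kd(K)$, and $C,C_1,C_2,m_0$ are constants that depend only on $K$. We fix an integer $m\ge\max\{d,m_0\}$, where $m_0$ is sufficiently large, and write $Q_m=[-m,m]^d\times[0,1]$.

We first answer Q1. As in \cite{JSW}, the network emulates a Monte Carlo average of Euler schemes. To control its residual, we show that its third derivatives stay bounded as the scheme is refined. Uniform convergence then implies convergence in $C^2$.

\begin{theorem}\label{thm:approx}
There are $C_1\ge1$ and a tanh network $\Psi:\R^{d+1}\to\R$ of size at most $m^{C_1}$ such that
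\[
\|\Psi\|_{C^3(Q_m)}\le m^{C_1}\qquad\text{and}\qquad|\Ri[\Psi]|+|\Rt[\Psi]|\le1/m\quad\text{on }Q_m .
\]
\end{theorem}

\begin{proof}
The construction uses an integer $\lambda\ge m^4$, which will be chosen last as a large power of $m$. The letter $H$ stands for numbers bounded by $m^C$. They may change from line to line, but the exponent $C$ never depends on $\lambda$.

\textbf{Step 1: from $u$ to $\bar u$.}
As the noise is additive, $x\mapsto X^x_s$ is $C^3$ on every path. Its derivatives solve the variational equations of an ordinary differential equation, whose linear part $D\mu$ has norm at most $K$. By (A1) and Gr\"onwall's inequality, its derivatives of orders one to three are bounded by $H$ for $s\le2$, on every path. The same follows for $\varphi(X^x_s)$ and $u(\cdot,s)$.

By \eqref{eq:growth}, $|u(x,s)-\varphi(x)|\le H\sqrt s$ for $x\in[-m,m]^d$ and $s\le2$. Choose $\delta=m^{-C}\le1$ so that this is at most $1/(2m)$ for $s\le\delta$. Let $\psi$ be a smooth probability density supported in $[0,\delta]$ with $\|\psi\|_{C^4(\R)}\le H$, and put
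\[
\bar u(x,t)=\int_0^\delta\psi(s)\,u(x,t+s)\,ds=\int_0^2\psi(s-t)\,u(x,s)\,ds .
\]
The equation is linear and autonomous. Therefore, on $Q_m$,
\begin{equation}\label{eq:ubar}
\Ri[\bar u]=0,\qquad|\Rt[\bar u]|\le\frac1{2m},\qquad\|\bar u\|_{C^3(Q_m)}\le H .
\end{equation}

\textbf{Step 2: from $\bar u$ to $\tilde u$.}
For $1\le p\le\lambda$ take independent Brownian motions $W^p$ and independent uniform times $S_p\in[0,2]$. Let $X^{x,p}$ solve \eqref{eq:sde} with noise $W^p$, and set $h_p=S_p/\lambda$ and
\[
\tilde u(x,t)=\frac1\lambda\sum_{p=1}^\lambda2\psi(S_p-t)\,\varphi(X^{x,p}_{S_p}).
\]
Each summand has mean $\bar u(x,t)$, is bounded by $H$ and is $H$-Lipschitz. We apply Hoeffding's inequality on a $\lambda^{-1}$-net of $Q_m$. Outside an event of probability at most $2(H\lambda)^{d+1}e^{-\sqrt\lambda/2}$, this gives
\begin{equation}\label{eq:mc}
\|\tilde u-\bar u\|_{C^0(Q_m)}\le H\lambda^{-1/4}.
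\end{equation}
By \eqref{eq:mart}, outside an event of probability at most $4d\lambda^2e^{-\sqrt\lambda/4}$, every coordinate $i$ of every $W^p$ satisfies
\begin{equation}\label{eq:bm}
\sup_{s\le2}|W^{p,i}_s|\le\lambda^{1/4},\qquad\max_{0\le j<\lambda}\ \sup_{0\le s\le h_p}|W^{p,i}_{jh_p+s}-W^{p,i}_{jh_p}|\le\lambda^{-1/4}.
\end{equation}
Since $d\le m\le\lambda^{1/4}$ and $m\ge m_0$, the two probabilities add up to less than $1$. We fix a realization that satisfies \eqref{eq:mc} and \eqref{eq:bm}.

\textbf{Step 3: from $\tilde u$ to $\Psi$.}
Take $\widehat\mu,\widehat\varphi$ from (A2) for this $\lambda$. Lemma \ref{lem:basic} provides a coordinatewise network $\widehat I$, as deep as $\widehat\mu$, that is within $\lambda^{-2}$ of the identity in $C^3([-\lambda,\lambda]^d)$. Fix $p$ and drop it from the notation. For $x\in[-m,m]^d$ define
\[
Z_0=x,\qquad Z_{j+1}=T_j(Z_j),\qquad T_j(y)=\widehat I(y)+h\widehat\mu(y)+W_{(j+1)h}-W_{jh}\qquad(0\le j<\lambda).
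\]
By \eqref{eq:growth} and \eqref{eq:bm}, $|X^x_s|\le H\lambda^{1/4}$ and $|X^x_s-X^x_{jh}|\le H\lambda^{-1/4}$ for $s\in[jh,(j+1)h]$. Recall that $h\le2/\lambda$. As long as $Z_j\in[-\lambda,\lambda]^d$, the error $e_j=|Z_j-X^x_{jh}|$ therefore satisfies
\[
e_{j+1}\le(1+2K/\lambda)\,e_j+H\lambda^{-5/4}.
\]
If $\lambda$ is a large enough power of $m$, induction shows that all $Z_j$ lie in $[-\lambda,\lambda]^d$ and that $e_j\le H\lambda^{-1/4}$. On this box,
\[
\|DT_j-I\|\le\frac{2K+3}\lambda,\qquad\|D^2T_j\|+\|D^3T_j\|\le\frac H\lambda .
\]
By Lemma \ref{lem:chain}, the derivatives of $x\mapsto Z_\lambda$ of orders one to three are bounded by $H$. Hence the network $\Phi_p(x)=\widehat\varphi(Z_\lambda)$ satisfies
\[
\|\Phi_p\|_{C^3([-m,m]^d)}\le H,\qquad|\Phi_p(x)-\varphi(X^{x,p}_{S_p})|\le H\lambda^{-1/4}.
\]

All $\Phi_p$ have the same depth. Composing the networks in parts (i) and (iii) of Lemma \ref{lem:basic} gives networks $\widehat\psi_p$ of that depth with $\|\widehat\psi_p\|_{C^3([0,1])}\le H$ and $|\widehat\psi_p(t)-\psi(S_p-t)|\le H/\lambda$ on $[0,1]$. Let $\widehat\times$ be a network within $1/\lambda$ of the product in $C^3$, on a square $[-H,H]^2$ that contains all values of $(\widehat\psi_p,\Phi_p)$. Define
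\[
\Psi(x,t)=\frac2\lambda\sum_{p=1}^\lambda\widehat\times\big(\widehat\psi_p(t),\Phi_p(x)\big).
\]
The chain rule and \eqref{eq:mc} give
\begin{equation}\label{eq:Psi}
\|\Psi\|_{C^3(Q_m)}\le H,\qquad\|\Psi-\bar u\|_{C^0(Q_m)}\le H\lambda^{-1/4}.
\end{equation}

\textbf{Step 4: the residuals.}
All sides of $Q_m$ have length at least $1$. Comparing derivatives with one-sided difference quotients of step $a\le\frac14$ gives
\[
\|f\|_{C^2(Q_m)}\le C\big(a^{-2}\|f\|_{C^0(Q_m)}+a\|f\|_{C^3(Q_m)}\big).
\]
The constant is absolute, since each quotient involves at most two coordinates. With $f=\Psi-\bar u$ and $a=\lambda^{-1/12}$, we obtain $\|\Psi-\bar u\|_{C^2(Q_m)}\le H\lambda^{-1/12}$ from \eqref{eq:ubar} and \eqref{eq:Psi}. Since $|\mu|\le H$ on $[-m,m]^d$, it follows that
\[
|\Ri[\Psi]|+|\Rt[\Psi]|\le\frac1{2m}+H\lambda^{-1/12}\quad\text{on }Q_m.
\]
This is at most $1/m$ when $\lambda$ is a sufficiently large power of $m$.

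\textbf{Step 5: network size.}
The network $\Psi$ consists of $\mathcal{O}(\lambda^2)$ subnetworks of size at most $\lambda^C$, placed in series or in parallel at equal depth. Composition only merges adjacent affine maps. So the size of $\Psi$ is at most $\lambda^C\le m^{C_1}$.
\end{proof}

We now fix the hypothesis class. Let $B=m^{C_1}$. Let $\Theta$ be the set of parameters of all tanh networks $u_\theta:\R^{d+1}\to\R$ of size at most $B$ with $\|u_\theta\|_{C^3(Q_m)}\le B$. It is a finite union of compact sets and depends only on $d$, $m$ and $K$. For a radius $R\le m-1$, put $\chi(x)=\min\{1,(R+1-|x|)_+\}$ and
\[
\ell_\theta(x,t)=\chi(x)\big(\Ri[u_\theta](x,t)^2+\Rt[u_\theta](x)^2\big).
\]
By (A1) there is $H_0=m^C\ge(B+1)^2$, independent of $R$, such that
\begin{equation}\label{eq:ell}
0\le\ell_\theta\le H_0,\qquad|\ell_\theta(x,t)-\ell_\theta(x',t)|\le H_0|x-x'|
\end{equation}
for all $\theta\in\Theta$, $x,x'\in\R^d$ and $t\in[0,1]$.

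Doob's inequality for $\exp(|W_s|^2/4)$ gives $\Prob(\sup_{s\le1}|W_s|\ge y)\le2^{d/2}e^{-y^2/4}$. By \eqref{eq:growth}, we can thus choose $C_2>2\pi$ such that
\begin{equation}\label{eq:exit}
R=C_2\sqrt{d+\ln m}\qquad\text{satisfies}\qquad\Prob\Big(\sup_{s\le1}|X_s|\ge R\Big)\le\frac1{mH_0}.
\end{equation}
For large $m_0$ we indeed have $R\le m-1$. We measure the generalization error along the diffusion:
\begin{equation}\label{eq:EG}
\Eg(\theta)^2=\E\,\ell_\theta(X_S,\tau),
\end{equation}
where $S$ and $\tau$ are uniform on $[0,1]$ and $S,\tau,X$ are independent. With this choice, Dynkin's formula answers Q2 with an absolute constant.

\begin{theorem}\label{thm:stab}
For every $\theta\in\Theta$ we have $\|u-u_\theta\|_2^2\le3\Eg(\theta)^2+3/m$.
\end{theorem}
\begin{proof}
Let $\hat u=u_\theta-u$. Then $\partial_t\hat u-\mathcal{L}\hat u=\Ri[u_\theta]$ and $\hat u(\cdot,0)=\Rt[u_\theta]$. Fix $x\in D$ and $t\le1$. Let $t^*$ be the minimum of $t$ and the first time at which $|X^x|=R$. It\^o's formula for $s\mapsto\hat u(X^x_s,t-s)$ gives
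\[
\hat u(x,t)=\E\,\hat u(X^x_{t^*},t-t^*)+\E\int_0^{t^*}\Ri[u_\theta](X^x_s,t-s)\,ds .
\]
On the ball of radius $R$ we have $\chi=1$ and $|\hat u|\le B+1$. We split the first term according to whether $t^*=t$, and apply Jensen's inequality. This yields
\[
\hat u(x,t)^2\le3\,\E\big[(\chi\,\Rt[u_\theta]^2)(X^x_t)\big]+3H_0\,\Prob(t^*<t)+3\int_0^t\E\big[\chi(X^x_s)\,\Ri[u_\theta](X^x_s,t-s)^2\big]ds .
\]
Integrate with respect to $d\nu(x)\,dt$, substitute $\tau=t-s$ in the last term, and use \eqref{eq:exit}.
\end{proof}

\section{Generalization error of adaptive PINNs}\label{sec:5}

It remains to approximate \eqref{eq:EG} by a training error that can be set up in $r$ rounds. The Euler scheme would need one round per time step. Instead we use Picard iteration, which treats all time steps at once, as in parallel sampling \cite{SL,ACV,ZS}. We stop the iteration before it has converged and correct the remaining bias by a Girsanov weight.

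Let $\Pi$ be the projection onto the closed ball of radius $R+1$ about the origin, and let $\bar\mu=\mu\circ\Pi$. This field is $K$-Lipschitz and bounded by $\beta=K(\sqrt d+R+1)$. Put
\[
\Gamma=\frac{\beta K^{r-1}}{(r-1)!},\qquad\Lambda=e^{\Gamma^2},\qquad A=mH_0\Lambda .
\]
Since $\beta^2\le C(d+\ln m)$, $(r-1)!\ge(r/2e)^r$ and $K^{r-1}/(r-1)!\le e^K$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\le m^C\exp\big(d\,(C/r)^{2r}\big).
\end{equation}
For $N\in\mathbb{N}$ and $h=1/N$, one weighted collocation point is generated as follows.
\begin{enumerate}
\item Independently draw $\xi\sim\nu$, a Brownian motion $W$, a uniform index $J\in\{0,\dots,N-1\}$ and a uniform time $\tau\in[0,1]$. Write $\Delta W_j=W_{(j+1)h}-W_{jh}$ and set $f^0_j=0$.
\item In round $k=1,\dots,r$ compute, for all $0\le j<N$ at once,
\[
Y^k_j=\xi+W_{jh}+h\sum_{l<j}f^{k-1}_l,\qquad f^k_j=\mu(\Pi Y^k_j).
\]
In round $r$ also evaluate $\varphi(\Pi Y^r_J)$.
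\item With $\delta_j=f^r_j-f^{r-1}_j$, return $\tau$ together with
\[
y=Y^r_J,\qquad w=\exp\Big(\sum_{j<N}\delta_j\cdot\Delta W_j-\frac h2\sum_{j<N}|\delta_j|^2\Big).
\]
\end{enumerate}
We run $P$ independent copies in parallel and define
\begin{equation}\label{eq:ET}
\Et(\theta)^2=\frac1P\sum_{p=1}^P\min\{w_p,A\}\,\ell_\theta(y_p,\tau_p).
\end{equation}
This is the PINN loss \eqref{eq:loss} with $\omega_p=\min\{w_p,A\}\chi(y_p)/P$. If $\omega_p\ne0$, then $y_p=\Pi y_p$, so $\mu(y_p)$ and $\varphi(y_p)$ were obtained in round $r$. Hence the whole function $\Et$ is known after $r$ rounds and at most $rNP$ points. No derivatives of the data are used.

\begin{lemma}\label{lem:girsanov}
We have $\E w^2\le\Lambda$. Moreover, $\E[w\,\ell(y,\tau)]=\E\,\ell(\bar Y_J,\tau)$ for every bounded measurable $\ell$, where $\bar Y_0=\xi$ and $\bar Y_{j+1}=\bar Y_j+h\bar\mu(\bar Y_j)+\Delta W_j$.
\end{lemma}
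\begin{proof}
We have $|f^1_j-f^0_j|\le\beta$ and $|f^{k+1}_j-f^k_j|\le Kh\sum_{l<j}|f^k_l-f^{k-1}_l|$. By induction,
\[
|f^k_j-f^{k-1}_j|\le\beta\,\frac{(Kjh)^{k-1}}{(k-1)!},
\]
and so $|\delta_j|\le\Gamma$. Each $\delta_j$ is a function of $\xi,\Delta W_0,\dots,\Delta W_{j-1}$. Successive conditioning therefore gives $\E w=1$ and
\[
\E w^2\le e^{\Gamma^2}\,\E\exp\Big(\sum_j2\delta_j\cdot\Delta W_j-\frac h2\sum_j|2\delta_j|^2\Big)=\Lambda .
\]
Under the measure $w\,d\Prob$, the variable $\xi$ still has law $\nu$. Given $\xi,J,\tau$ and the earlier increments, $\Delta W_j$ is Gaussian with mean $h\delta_j$ and covariance $hI$. Thus the variables $\Delta W_j-h\delta_j$ are Brownian increments under this measure, independent of $(\xi,J,\tau)$. The claim follows from
\[
Y^r_{j+1}=Y^r_j+hf^{r-1}_j+\Delta W_j=Y^r_j+h\bar\mu(Y^r_j)+(\Delta W_j-h\delta_j).\qedhere
\]
\end{proof}

We can now answer Q3. The last step of the proof is the covering argument of \cite[Theorem 4.2]{DM}, applied to weighted samples.

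\begin{theorem}\label{thm:gen}
There is $C$ such that, for $\eta\in(0,1)$, $N=\lceil m^C\rceil$ and $P=\lceil m^C\Lambda^3\ln(2/\eta)\rceil$,
\[
\Prob\Big(\sup_{\theta\in\Theta}\big|\Et(\theta)^2-\Eg(\theta)^2\big|\le\frac6m\Big)\ge1-\eta .
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: bias.}
Let $X$ and $\bar X$ be the diffusions with drifts $\mu$ and $\bar\mu$, both started at $\xi$ and driven by $W$. They agree until $|X|$ reaches $R$. For $s\in[jh,(j+1)h]$ we have $\E|\bar X_s-\bar X_{jh}|\le\beta h+\sqrt{dh}\le Cm\sqrt h$. The discrete Gr\"onwall inequality then gives $\E|\bar X_s-\bar Y_j|\le Cm\sqrt h$. Coupling $J=\lfloor NS\rfloor$ and using Lemma \ref{lem:girsanov}, \eqref{eq:ell} and \eqref{eq:exit}, we find
\[
\big|\E[w\,\ell_\theta(y,\tau)]-\Eg(\theta)^2\big|\le\frac1m+\frac{CmH_0}{\sqrt N}\le\frac2m .
\]
Replacing $w$ by $\min\{w,A\}$ changes the expectation by at most $H_0\E w^2/A\le1/m$. Hence $|\E\,\Et(\theta)^2-\Eg(\theta)^2|\le3/m$ for every $\theta\in\Theta$.

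\textbf{Step 2: covering.}
The class $\Theta$ contains at most $2^B$ architectures, each with at most $B$ layers and $2B^2$ parameters. Fix one of them. Consider partial derivatives in the parameters and inputs jointly, for parameters in $[-B,B]$ and inputs in $Q_m$. If those of order $j=1,2,3$ of one layer are bounded by $a^j$ with $a\ge1$, then the chain rule bounds those of the next layer by $(CB^3a)^j$. Hence
\[
\|\ell_\theta-\ell_\vartheta\|_\infty\le\exp(m^C)\max_i|\theta_i-\vartheta_i|.
\]
It follows that $\{\ell_\theta:\theta\in\Theta\}$ contains a $1/(mA)$-net in the supremum norm whose cardinality $\mathcal{N}$ satisfies $\ln\mathcal{N}\le m^C(1+\ln\Lambda)\le m^C\Lambda$.

\textbf{Step 3: concentration.}
The summands in \eqref{eq:ET} are independent and lie in $[0,AH_0]$. By Hoeffding's inequality, $|\Et^2-\E\Et^2|\le1/m$ on the whole net, outside an event of probability at most
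\[
2\mathcal{N}\exp\big(-2P/(mAH_0)^2\big)\le\eta .
\]
Passing from $\ell_\theta$ to the nearest element of the net changes each of $\Et^2$ and $\E\Et^2$ by at most $1/m$. Together with Step 1, this proves the claim.
\end{proof}

Combining the answers to Q1, Q2 and Q3 gives an error bound for the trained network.

\begin{corollary}\label{cor:pinn}
Let $0<\varepsilon\le\frac12$, $0<\eta<1$, $r\ge1$ and $m=\max\{m_0,d,\lceil42/\varepsilon^2\rceil\}$. The networks in $\Theta$ have size at most $(d/\varepsilon)^C$, and the loss \eqref{eq:ET} is built in $r$ rounds from at most
\[
r\,(d/\varepsilon)^C\exp\big(d\,(C/r)^{2r}\big)\ln(2/\eta)
\]
points. With probability at least $1-\eta$,
\begin{equation}\label{eq:total}
\|u-u_\theta\|_2^2\le3\Et(\theta)^2+\frac{\varepsilon^2}2\quad\text{for all }\theta\in\Theta,\qquad\text{and}\qquad\min_{\theta\in\Theta}\Et(\theta)^2\le\frac{\varepsilon^2}6 .
\end{equation}
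On this event every minimizer $\theta^*$ of the training error satisfies $\|u-u_{\theta^*}\|_2\le\varepsilon$.
\end{corollary}
\begin{proof}
The bounds on the size and on $rNP$ follow from \eqref{eq:Lambda} and $m\le(d/\varepsilon)^C$. On the event of Theorem \ref{thm:gen}, Theorem \ref{thm:stab} gives $\|u-u_\theta\|_2^2\le3\Et(\theta)^2+21/m$ for all $\theta\in\Theta$. The network $\Psi$ of Theorem \ref{thm:approx} belongs to $\Theta$ and has $\Eg^2\le1/m$. So it has $\Et^2\le7/m$.
\end{proof}

The first inequality in \eqref{eq:total} holds for all of $\Theta$. It therefore also certifies a network in $\Theta$ found by an imperfect optimizer. We can now answer Q4.

\begin{theorem}\label{thm:main}
There are absolute constants $K_0,c>0$ such that, for every $K\ge K_0$, there is $C$ with
\[
\frac1{100r}\exp\Big(d\,(c/r)^{2r}\Big)\le M(d,r,\varepsilon)\le(d/\varepsilon)^C\exp\Big(d\,(C/r)^{2r}\Big)
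\]
for all $d\ge2$, $r\ge1$ and $0<\varepsilon\le\frac12$. The upper bound is attained by the PINN of Corollary \ref{cor:pinn}. In particular, as $d\to\infty$:
\begin{itemize}
\item[(i)] If $r$ and $\varepsilon$ are fixed, then $\ln M(d,r,\varepsilon)$ is of exact order $d$.
\item[(ii)] If $r=(a+o(1))\ln d/\ln\ln d$ with $0\le a<\frac12$, and $\varepsilon$ is fixed, then $M(d,r,\varepsilon)=\exp(d^{1-2a+o(1)})$.
\item[(iii)] If $r\ge a\ln d/\ln\ln d$ with $a>\frac12$, then $M(d,r,\varepsilon)\le(d/\varepsilon)^{C+1}$ for all large $d$ and all $\varepsilon\le\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
For the upper bound, apply Corollary \ref{cor:pinn} with $\eta=\frac13$ and $\min\{r,d\}$ rounds. When $r>d$, note that $d(C/d)^{2d}$ is bounded.

For the lower bound, first observe that $M(d,r,\varepsilon)\ge1$, because a method must distinguish $\varphi=1$ from $\varphi=-1$. This settles the case $r\ge d$, provided $c\le1$. If $r<d$, then $n\ge d/(2(r+1))$ in Theorem \ref{thm:lower}. Using $(r+1)!\le(2r)^r$ and $r+1\le2^r$, we get $\gamma^2/8\ge d(c/r)^{2r}$ for an absolute $c\in(0,1]$. Theorem \ref{thm:lower} then gives the bound, since $0.49>\frac13$.

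Finally, if $r=(a+o(1))\ln d/\ln\ln d$, then $(C'/r)^{2r}=d^{-2a+o(1)}$ for every fixed $C'>0$. Statements (i) to (iii) follow, as $M$ is nonincreasing in $r$.
\end{proof}

\begin{remark}
If the drift is known to be affine, the first round determines it, and the Picard iteration needs no further evaluations. A second round evaluates $\varphi$. Together with Theorem \ref{thm:affine}(a), this shows that for affine drifts in $\Kd(K)$, $K\ge K_0$, polynomial complexity requires exactly two rounds.
\end{remark}

\section{Discussion}\label{sec:6}

Whether a PINN overcomes the curse of dimensionality for \eqref{eq:pde} depends on how its collocation points are chosen. Small networks with small residuals always exist (Theorem \ref{thm:approx}). But the solution can be determined by the data on a set that has exponentially small measure for any given sampling distribution. Locating this set takes several rounds, and Theorem \ref{thm:main} gives the trade-off between rounds and points.

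The threshold has a simple explanation. After $r$ rounds, the drift along a path is known up to an error of about $\sqrt d/r!$. Correcting such an error by reweighting costs a number of samples exponential in its square, in line with the general theory of importance sampling \cite{CD}. The cost becomes polynomial when $r!\approx\sqrt d$. Theorem \ref{thm:lower} shows that no other strategy does substantially better.

The closest work on PINNs is \cite{DM,DM2}. Theorem \ref{thm:affine}(b) does not contradict the estimates of \cite{DM}, because the stability constant there equals $e^{8d+1}$ for these equations. It shows that this exponential loss reflects a real obstruction, which no sharper analysis of non-adaptive PINNs can remove. Wang, Li, He and Wang \cite{WLHW} proved that the $L^2$ loss can be unstable for nonlinear Hamilton--Jacobi--Bellman equations. Our equations are linear, and our lower bounds hold for every pointwise loss. Placing collocation points on trajectories is an existing practice, see \cite{NR,ZHCK}, and Theorem \ref{thm:stab} is an elementary relative of the a posteriori estimates for the deep BSDE method \cite{HL}. We claim neither of these ideas.

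In information-based complexity, Kacewicz \cite{Kac} quantified the disadvantage of non-adaptive information for systems of ordinary differential equations. Petras and Ritter \cite{PR} studied the complexity of parabolic equations with variable drift. These works concern convergence rates in the accuracy. The number of rounds has been studied for sampling problems, with upper bounds by Picard iteration \cite{SL,ACV,ZS} and lower bounds in \cite{ZWS,KW,Dog}. In particular, Dogariu \cite{Dog} showed that order $\ln d$ rounds are necessary for strongly log-concave sampling with polynomially many queries. Those results concern sampling a target distribution from a gradient or score oracle, whereas \eqref{eq:pde} involves a general drift and a finite horizon. To our knowledge, the trade-off \eqref{eq:main}, the threshold with its constant $\frac12$, and their attainment by a PINN are new.

Our analysis has several limitations. As in \cite{DM}, we do not bound the cost of minimizing the training error. Our hypothesis class carries a polynomial bound on derivatives; unconstrained PINNs are known to overfit \cite{DBB}. The lower bounds are worst-case statements about methods that access the data by local evaluation, and they do not cover symbolic inspection of a formula for $\mu$. The constants are far too crude to predict behaviour in moderate dimensions. Finally, the lower bound passes to every larger class of equations, but the upper bound is proved only for additive noise on the whole space, which includes periodic problems. The threshold for state-dependent diffusion and for boundary value problems remains open.

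\appendix
\section{Additional material for Sections \ref{sec:3} and \ref{sec:4}}

The following facts are standard in spirit; see \cite{DLM} for sharper results on tanh networks. We include proofs in the form that we need.

\begin{lemma}\label{lem:chain}
Let $T_0,\dots,T_{N-1}$ be $C^3$ maps of $\R^d$ and $G=T_{N-1}\circ\dots\circ T_0$. Suppose that $\|DT_j-I\|\le a/N$ and $\|D^2T_j\|,\|D^3T_j\|\le b/N$ along the orbit of $x$. Then, at $x$,
\[
\|DG-I\|\le e^a-1,\qquad\|D^2G\|\le be^{3a},\qquad\|D^3G\|\le(b+3b^2)e^{5a}.
\]
\end{lemma}
\begin{proof}
Expanding the product of the Jacobians gives the first bound. It also shows that each partial composition has first derivative of norm at most $e^a$. Let $\alpha_j$ and $\beta_j$ be the norms of the second and third derivatives after $j$ steps. Then $\alpha_0=\beta_0=0$, and the chain rule gives
\[
\alpha_{j+1}\le\Big(1+\frac aN\Big)\alpha_j+\frac bNe^{2a},\qquad
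\beta_{j+1}\le\Big(1+\frac aN\Big)\beta_j+\frac bN\big(3e^a\alpha_j+e^{3a}\big).
\]
Iterating these inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:basic}
There is an absolute $C$ such that the following holds for all $a,b\ge1$, $L\in\mathbb{N}$ and $0<\xi<1$.
\begin{itemize}
\item[(i)] If $\|f\|_{C^4([-a-1,a+1])}\le b$, then a tanh network with one hidden layer and size at most $(2ab/\xi)^C$ is within $\xi$ of $f$ in $C^3([-a,a])$.
\item[(ii)] A tanh network with one hidden layer and size at most $(2a/\xi)^C$ is within $\xi$ of $(x,y)\mapsto xy$ in $C^3([-a,a]^2)$.
\item[(iii)] A tanh network with $L$ hidden layers and size at most $(2aL/\xi)^C$ is within $\xi$ of the identity in $C^3([-a,a])$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) After multiplying by a cutoff, we may assume that $f$ is supported in $[-a-1,a+1]$ and that $\|f\|_{C^4(\R)}\le Cb$. For $0<h\le1$ let
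\[
f_h(x)=\frac12\int f'(y)\tanh\Big(\frac{x-y}h\Big)dy .
\]
Integration by parts shows that $f_h$ is the convolution of $f$ with the probability density $(2h)^{-1}\cosh^{-2}(\cdot/h)$. Hence $\|f-f_h\|_{C^3(\R)}\le Cbh$. A Riemann sum for $f_h$ with step $h'$ is a network with one hidden layer, and it is within $Cabh'h^{-4}$ of $f_h$ in $C^3(\R)$. Choose $h$ and then $h'$ so that both errors are at most $\xi/2$.

(ii) Apply (i) to the square function and use $4xy=(x+y)^2-(x-y)^2$.

(iii) The map $y\mapsto s\tanh(y/s)$ sends $[-a,a]$ into itself. It is within $2a^3/s^2$ of the identity in $C^3([-a,a])$. By Lemma \ref{lem:chain}, its $L$-fold composition is within $CLa^3/s^2$ of the identity whenever $2La^3\le s^2$. Take $s^2=CLa^3/\xi$.
\end{proof}

\begin{lemma}\label{lem:A2}
Fix $C_0\ge1$ and a finite list of smooth functions on $\R$ that, together with their derivatives, grow at most polynomially. Let $f$ be a map on $\R^d$ that is composed of at most $C_0$ maps between spaces of dimension at most $C_0d$. Suppose that each of these maps is either affine with coefficients bounded by $C_0d$, or applies a function from the list to each coordinate. Then there is $K_0$, depending only on $C_0$ and the list, such that for every $\lambda\ge d$ a tanh network of size at most $\lambda^{K_0}$ is within $1/(2\lambda)$ of $f$ in $C^3([-\lambda,\lambda]^d)$.
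\end{lemma}
\begin{proof}
Here $C$ depends only on $C_0$ and the list. By inserting an identity layer, we may assume that at least one map acts coordinatewise. For inputs in $[-\lambda,\lambda]^d$, all intermediate values are bounded by some $a\le\lambda^C$. On the boxes of half-width $a+2$, each map has $C^4$ norm at most $\lambda^C$. Replace every function from the list by the network of Lemma \ref{lem:basic}(i) with accuracy $\xi$ on $[-a-1,a+1]$. The number of maps is bounded, so the chain rule and the mean value theorem give a total $C^3$ error of at most $\lambda^C\xi$, provided this is at most $1$. Take $\xi=\lambda^{-C-2}$.
\end{proof}

\end{document}
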